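# The Optimal Accuracy of Smoothing with Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a sequence from an arbitrary class of models can be recovered from observations corrupted by independent, zero-mean, bounded noise. The answer is given by a weighted packing number that counts only models whose values differ, at every time, by at most a constant times the noise bound. We prove an oracle inequality in terms of this number, and a matching lower bound for targets in the class. For convex classes the bounds agree up to a universal factor; in general they agree up to universal factors in the error and the noise bound. This sharpens the covering number theorem of Bartlett and Kulkarni. For some classes of delay lines, the resulting rates are faster than those of least squares and than any rate obtainable from the local entropy theory of Gaussian or sub-Gaussian noise.

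## 1 Introduction

A target $m\in\mathbb R^n$ is observed as $y_i=m_i+e_i$, where the $e_i$ are independent, $Ee_i=0$ and $|e_i|\le M$. We wish to estimate $m$ using a class $F$ of models, with error measured by $\|v\|_n^2=\frac1n\sum_i v_i^2$. Bartlett and Kulkarni [1, Theorem 5] showed that, if the models and the target are bounded by $B$, least squares comes within $\epsilon$ of the best squared error in $F$ except with probability at most
$$N(F,c\epsilon/M)\exp\bigl(-cn\epsilon^2/(M^2B^2)\bigr).$$
Here $N$ is the covering number, and $c,C$ denote positive universal constants. For convex classes and i.i.d. noise they obtained the exponent $cn\epsilon/(B+M)^2$ [1, Theorem 6]. We identify the measure of complexity that makes a bound of this kind optimal for each individual class.

This measure, $Z$, is a weighted count of well separated models lying in one cube of side comparable to $M$. Starting from a deterministic inequality, we construct an estimator whose failure probability has the form $Z\exp(-cn\epsilon/M^2)$ (Theorem 5). The class need be neither bounded nor convex, and modelling error is allowed, with leading constant one. We then show that the smallest error attainable with confidence $1-\delta$, for targets in $F$, is the separation at which $Z$ drops to $1+4\delta$ (Theorem 7). This holds, up to universal constants in the error and in $M$, for every class, every $n$ and every $\delta\le1/8$. Finally, we give a class of systems with squared error $O(1/n)$ for which least squares is inconsistent and no estimator is uniformly consistent under Gaussian noise. A convex example shows a gap of order $\sqrt{\log n}$.

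Much has been learned since [1]. Van de Geer and Wegkamp [2] gave necessary and sufficient conditions for consistency of least squares. Chatterjee [3] described its error for convex classes and Gaussian noise, and showed that it can be far from optimal. The closest results to ours are those of Neykov [4] and Prasadan and Neykov [5]. Building on Le Cam [6] and Birgé [7], they show that local entropy determines the Gaussian minimax rate for convex and star-shaped classes. Sub-Gaussian upper bounds of this kind apply to bounded noise, but the lower bounds do not. For modelling error, sharp oracle inequalities come from $Q$-aggregation [8], and localized versions involving exponentially weighted counts appear in [9]. Compactly supported noise has been studied for wavelet thresholding [10], and discarding models that violate the noise bound is the basis of set membership estimation [11]. We know of no earlier characterization of the optimal error for general classes under bounded noise. The obstacle is that a cover of the models surviving the noise bound depends on the noise, and there is no second sample with which to choose from it. We overcome this using a randomly shifted grid, in the spirit of dithering [12] and data fission [13], and a correction that erases exactly the noise the cover can depend on.

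## 2 Smoothing Problems

The inputs are fixed, so we identify the class with the closure of its set of output sequences. Thus $F$ is any nonempty closed subset of $\mathbb R^n$. An *estimator* is a Borel map from $\mathbb R^n$ to $\mathbb R^n$, which may depend on $F$ and $M$. Noise is *$M$-admissible* if its coordinates are independent, have mean zero and lie in $[-M,M]$. As in [1, Theorem 5], their distributions are unknown and need not be identical.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, so $|v|^2=n\|v\|_n^2$. A set is *$\alpha$-separated* if distinct points in it are more than $\alpha$ apart in $\|\cdot\|_n$. Let $d_\sigma(v)$ be the $\|\cdot\|_n$-distance from $v$ to the cube $[-\sigma,\sigma]^n$.

**Definition 1** *Let $\sigma,\alpha>0$ and $A\in[0,\infty]$. Models $u,g\in F$ are* $(\sigma,A)$-neighbours *if $d_\sigma(u-g)\le 2A$. Define*
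$$Z_A(F,\sigma,\alpha)=\sup_{U,g}\ \sum_{u\in U}\exp\left(-\frac{n\|u-g\|_n^2}{\sigma^2}\right),$$
*where the supremum is over finite $\alpha$-separated sets $U\subseteq F$ and points $g\in U$ such that every member of $U$ is a $(\sigma,A)$-neighbour of $g$.*

The parameter $A$ is an allowance for modelling error. The principal case is $A=0$, where a model is counted only if $|u_i-g_i|\le\sigma$ for all $i$. The quantity $Z_A$ is nondecreasing in $A$ and nonincreasing in $\alpha$. It satisfies
$$1\le Z_A(F,\sigma,\alpha)\le N(F,\alpha/2),$$
and $Z_0(F,\sigma,\alpha)=1$ when $\alpha\ge\sigma$.

**Definition 2** *The* optimal error *$R(F,M,\delta)$ is the infimum of those $t>0$ for which some estimator $\hat f$ satisfies $\Pr(\|\hat f-m\|_n>t)\le\delta$ for all $m\in F$ and all $M$-admissible noise. The* critical separation *is*
$$\rho(F,\sigma,\delta)=\inf\{\alpha>0: Z_0(F,\sigma,\alpha)\le1+4\delta\}.$$

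Throughout, $K=4096$. We do not optimize constants or consider computational cost.

## 3 Deterministic Conditions

In this section $M=1$, and $\alpha>0$ and $A\le2$ are fixed. "Neighbour" means $(K,A)$-neighbour. Put $r=\sqrt n\,\alpha$ and $L=K-4$. For each *shift* $s\in\{0,\dots,L-1\}^n$ we construct an estimate $f_s$ by choosing a cover, correcting the data, and aggregating.

Divide the $i$-th axis into half-open intervals with endpoints in $s_i+L\mathbb Z$, and call products of these intervals *cells*. For each cell $Q$, let $Q^+$ be the closed cube of side $K$ with the same centre. Fix a maximal $\alpha$-separated subset $U_Q$ of
$$S_Q=\{f\in F: f\text{ is within }\|\cdot\|_n\text{-distance }A\text{ of }Q^+\}.$$
The set $U_Q$ is finite, it is an $\alpha$-cover of $S_Q$, and any two members of $S_Q$ are neighbours. We use the cover $U=U_Q$ belonging to the cell that contains $y$.

Let $w$ be the even, $L$-periodic function that is linear between consecutive integers and has
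$$w(0)=w(1)=1,\quad w(2)=0,\quad w(3)=-1,\quad w(4)=-\tfrac12,\quad w(j)=0\ \ (5\le j\le L/2).$$
Then $|w|\le1$ and $w$ is 1-Lipschitz. Also
$$\sum_{j=0}^{L-1}w(t-j)=0\qquad\text{for all real }t,\tag{1}$$
because this holds at the integers and the sum is linear between them.

Let $\Pi$ be the projection onto the cube $y+[-1,1]^n$. For a trial value $f\in\mathbb R^n$, define the *corrected data* by
$$\tilde y_i(f)=y_i-w\bigl((\Pi f)_i-s_i\bigr)\bigl(y_i-(\Pi f)_i\bigr).$$

The next lemma extends the optimality condition of $Q$-aggregation [8] to data that depend on the estimate. The fixed point map in its proof is Nash's [14].

**Lemma 3** *Let $U\subset\mathbb R^n$ be finite and nonempty, and let $\tilde y:\mathbb R^n\to\mathbb R^n$ be continuous. There is a probability vector $\theta$ on $U$ such that $f=\sum_u\theta_uu$ satisfies, for all $m\in\mathbb R^n$ and $u^*\in U$,*
$$|f-m|^2\le|u^*-m|^2+2\langle\tilde y(f)-m,f-u^*\rangle-\tfrac12\sum_u\theta_u|u-u^*|^2.\tag{2}$$

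**Proof:** For a probability vector $\theta$ with mean $f$ and variance $\nu=\sum_u\theta_u|u-f|^2$, put
$$p_u=2\langle\tilde y(f)-f,u-f\rangle-\tfrac12\bigl(|u-f|^2-\nu\bigr).$$
These are continuous in $\theta$, and $\sum_u\theta_up_u=0$. By Brouwer's theorem, the map $\theta_u\mapsto(\theta_u+p_u^+)/(1+\sum_vp_v^+)$ has a fixed point. There $p_u^+=\theta_u\sum_vp_v^+$. Multiplying by $p_u$ and summing gives $\sum_u(p_u^+)^2=0$, so $p_u\le0$ for all $u$. Hence
$$
\begin{aligned}
|f-m|^2-|u^*-m|^2&=2\langle m-f,u^*-f\rangle-|u^*-f|^2\\
&\le2\langle\tilde y(f)-m,f-u^*\rangle-\tfrac12\bigl(|u^*-f|^2+\nu\bigr).
\end{aligned}
$$
The last bracket equals $\sum_u\theta_u|u-u^*|^2$. ∎

Let $f_s$ be the resulting $f$, or $y$ if $U$ is empty. The conditions $p_u\le0$ are closed in $(y,\theta)$, so taking their lexicographically least solution makes $f_s$ a Borel function of $y$.

For the analysis, fix a target $m$ and a model $g\in F$ with $d_1(g-m)\le A$. Let $y=m+e$, for any $e\in[-1,1]^n$. Then $m+[-1,1]^n\subseteq Q^+$, so $g\in S_Q$ and all members of $U$ are neighbours of $g$.

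Fix a maximal $\alpha$-separated set $V$ of neighbours of $g$, with $g\in V$. This finite set is unknown to the estimator, but it depends on neither $e$ nor $s$. Choose $u^*\in U$ with $|u^*-g|\le r$, and for each $u\in U$ choose $v(u)\in V$ with $|u-v(u)|\le r$. Make these choices depend on $(e,s)$ only through $Q$. Write
$$h_u=v(u)-g,\qquad z_u=u-u^*-h_u,\qquad \xi(f)=\tilde y(f)-m,$$
and note that $|z_u|\le2r$. Let
$$D=\{i:\operatorname{dist}(m_i-s_i,L\mathbb Z)<7\}$$
be the set of times at which the target is near the grid. Finally, let $H(t)=t^2$ for $|t|\le1$ and $H(t)=2|t|-1$ otherwise. This function is convex, and $\min(t^2,|t|)\le H(t)\le\min(t^2,2|t|)$.

As in [1, Theorem 4], the estimate is accurate unless some correlation with the noise outweighs the energy of a difference of models.

**Theorem 4** *With $d=|g-m|$, for every shift $s$ and every $e\in[-1,1]^n$,*
$$|f_s-m|^2\le d^2+10dr+587r^2+X_1+X_2,$$
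*where*
$$
\begin{aligned}
X_1&=\max_{h\in V-g}\Bigl(2\langle\xi(g),h\rangle+4\sum_{i\in D}H(h_i)-\tfrac18|h|^2\Bigr),\\
X_2&=\max_{u\in U}\Bigl(2\langle\xi(m),z_u\rangle-\tfrac18|u-u^*|^2\Bigr).
\end{aligned}
$$

**Proof:** On $[y_i-1,y_i+1]$, the function $t\mapsto w(t-s_i)(y_i-t)$ is 2-Lipschitz and at most 1 in absolute value. If $i\notin D$ it vanishes there, since $|t-m_i|\le2$. So for all $f,f'\in\mathbb R^n$,
$$|\xi_i(f)-\xi_i(f')|\le2\cdot\mathbf 1_{\{i\in D\}}\min(|f_i-f_i'|,1).\tag{3}$$
In particular, $\xi$ is 2-Lipschitz.

Write $f=f_s$, $\bar h=\sum_u\theta_uh_u$ and $\bar z=\sum_u\theta_uz_u$. Then
$$f-u^*=\bar h+\bar z,\qquad |f-g-\bar h|\le r,\qquad |f-m|\le|\bar h|+r+d.$$
Applying (3) to the pairs $(g+\bar h,g)$ and $(f,g+\bar h)$ gives
$$\langle\xi(f),\bar h\rangle\le\langle\xi(g),\bar h\rangle+2\sum_{i\in D}H(\bar h_i)+2r|\bar h|.$$
Applying it to $(f,m)$ gives
$$\langle\xi(f),\bar z\rangle\le\langle\xi(m),\bar z\rangle+4r(|\bar h|+r+d).$$
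Substitute these in (2). Using $|u^*-m|\le d+r$ and the convexity of $H$ and of the norm, we find that $|f-m|^2-d^2-10dr-9r^2$ is at most
$$\sum_u\theta_u\Bigl(2\langle\xi(g),h_u\rangle+4\sum_{i\in D}H(h_{u,i})+2\langle\xi(m),z_u\rangle+12r|h_u|-\tfrac12|u-u^*|^2\Bigr).$$
Now $|h_u|^2\le2|u-u^*|^2+8r^2$ and $12r|h_u|\le|h_u|^2/16+576r^2$. Therefore
$$12r|h_u|-\tfrac12|u-u^*|^2\le578r^2-\tfrac18|h_u|^2-\tfrac18|u-u^*|^2,$$
and each bracket in the sum is at most $X_1+X_2+578r^2$. ∎

## 4 Smoothing with Random Noise

The following is our main upper bound.

**Theorem 5** *For every nonempty closed $F\subseteq\mathbb R^n$, all $M,\alpha>0$ and all $A\in[0,\infty]$, there is an estimator $\hat f$, with $\hat f(y)\in y+[-M,M]^n$, that has the following property. Let $m\in\mathbb R^n$ and $g\in F$ satisfy $d_M(g-m)\le A$, and put $a=\|g-m\|_n$. Then for all $M$-admissible noise and all $\epsilon>0$,*
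$$\Pr\Bigl(\|\hat f-m\|_n^2>a^2+10a\alpha+600\alpha^2+\epsilon\Bigr)\le Z_A(F,KM,\alpha)\exp\left(-\frac{n\epsilon}{2KM^2}\right).$$

The choice $A=0$ covers all targets in $F$, and also all modelling errors bounded pointwise by $M$.

To compare with [1], take $A=\infty$ and $\alpha=\epsilon/(100M)$, and let $g$ be a best model. Since $\|\hat f-m\|_n\le2M$, an excess error above $\epsilon$ requires $a^2+\epsilon<4M^2$. In that case $10a\alpha+600\alpha^2\le\epsilon/2$. So for every target,
$$\Pr\Bigl(\|\hat f-m\|_n^2>\min_{g\in F}\|g-m\|_n^2+\epsilon\Bigr)\le N\Bigl(F,\frac{\epsilon}{200M}\Bigr)\exp\left(-\frac{n\epsilon}{4KM^2}\right).$$
Up to numerical constants, $\hat f$ thus meets the guarantees of both Theorems 5 and 6 of [1], without convexity and without $B$. This special case also follows from known aggregation methods [8]. The new content is the restriction to neighbours when $A$ is finite, which makes the bound optimal.

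The proof uses two properties of the corrected noise.

**Lemma 6** *Let $e$ be 1-admissible, and let $s$ be uniform on $\{0,\dots,L-1\}^n$ and independent of $e$.*

1. *For each fixed $f$, the variables $\xi_i(f)$ are independent, have mean zero and lie in $[-2,2]$.*
2. *There is a $\sigma$-field $\mathcal G$ that determines $Q$ and conditionally on which the variables $\xi_i(m)$ have the same three properties.*

**Proof:** **1.** The variable $\xi_i(f)$ is a function of $(e_i,s_i)$. It is $e_i$ minus a correction of absolute value at most 1. By (1), the correction has mean zero given $e_i$.

**2.** Let $I=\{i:\operatorname{dist}(m_i-s_i,L\mathbb Z)\le1\}$, a set determined by $s$. Let $\mathcal G$ be generated by $s$ and the variables $e_i\mathbf 1_{\{i\in I\}}$. If $i\notin I$, then $y_i$ and $m_i$ lie in the same grid interval, so $\mathcal G$ determines $Q$. Since $\Pi m=m$,
$$\xi_i(m)=\bigl(1-w(m_i-s_i)\bigr)e_i.$$
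This vanishes for $i\in I$. Given $\mathcal G$, the remaining $e_i$ are independent with their original distributions, and their coefficients are constants in $[0,2]$. ∎

**Proof: (of Theorem 5)** By rescaling we may take $M=1$. We may also take $A\le2$. Indeed, for larger $A$ use the estimator for $A=2$. We have $Z_2\le Z_A$, and if $d_1(g-m)>2$ then $a>2\ge\|\hat f-m\|_n$, so the event in question is empty.

Write $Z=Z_A(F,K,\alpha)$ and $\lambda=1/K$, and let $s$ be as in Lemma 6. Hoeffding's lemma states that a zero-mean variable $\zeta\in[-2,2]$ satisfies $Ee^{t\zeta}\le e^{2t^2}$. Thus, for fixed $h$,
$$E\exp\bigl(4\lambda\langle\xi(g),h\rangle\bigr)\le\exp(32\lambda^2|h|^2)\le\exp(\lambda|h|^2/16).\tag{4}$$

The events $\{i\in D\}$ are independent, and each has probability at most $14/L\le1/256$. We claim that
$$E\exp\bigl(8\lambda\mathbf 1_{\{i\in D\}}H(t)\bigr)\le\exp(\lambda t^2/16)\qquad\text{for all }t.\tag{5}$$
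If $|t|\ge256$, this follows from $H(t)\le2|t|\le t^2/128$. Otherwise $8\lambda H(t)\le1$. Since $e^x\le1+2x$ on $[0,1]$, the expectation is then at most $1+16\lambda t^2/256$, which proves the claim.

By (4), (5) and the Cauchy–Schwarz inequality,
$$Ee^{\lambda X_1}\le\sum_{h\in V-g}\exp(-\lambda|h|^2/16)\le\sum_{v\in V}\exp(-|v-g|^2/K^2)\le Z.$$

Next condition on $\mathcal G$, which fixes $U$, $u^*$ and all the $z_u$. The members of $U$ are neighbours of $u^*$, and $|z_u|\le2r$. Part 2 of Lemma 6 therefore gives
$$E\bigl(e^{\lambda X_2}\mid\mathcal G\bigr)\le\sum_{u\in U}\exp\bigl(32\lambda^2r^2-\lambda|u-u^*|^2/8\bigr)\le e^{\lambda r^2}Z.$$
Theorem 4 and another application of Cauchy–Schwarz yield
$$E\exp\Bigl(\frac\lambda2\bigl(|f_s-m|^2-d^2-10dr-588r^2\bigr)\Bigr)\le Z.\tag{6}$$

Define the nonrandomized estimator
$$\hat f=L^{-n}\sum_s\Pi f_s.$$
It lies in $y+[-1,1]^n$. This cube contains $m$, so $|\Pi f_s-m|\le|f_s-m|$. The function $f\mapsto\exp(\lambda|f-m|^2/2)$ is convex, so Jensen's inequality shows that (6) holds with $\hat f$ in place of $f_s$. Markov's inequality completes the proof, since $d=\sqrt n\,a$ and $r=\sqrt n\,\alpha$. ∎

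We now show that $Z_0$ determines the optimal error of every class.

**Theorem 7** *For every nonempty closed $F\subseteq\mathbb R^n$, every $M>0$ and every $0<\delta\le1/8$,*
$$\tfrac12\,\rho(F,M/2,\delta)\ \le\ R(F,M,\delta)\ \le\ 50\,\rho(F,KM,\delta).$$
*The upper bound holds even if estimates are required to lie in $F$. If $F$ is convex, or just star-shaped, then*
$$\tfrac14\,\rho(F,M,\delta)\ \le\ R(F,M,\delta)\ \le\ 50K\,\rho(F,M,\delta).$$

There are no additive or logarithmic terms. Since $F$ is arbitrary, the theorem also applies to the set of targets within a given distance of a class, and so describes the best total error under modelling error. We do not claim a matching converse for the excess squared error, or for the smaller family of identically distributed noise.

The lower bound uses a form of the standard chi-square argument for many hypotheses (see [15, Chapter 2]).

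**Lemma 8** *Let $P_0,\dots,P_J$ be probability measures with $P_j\ll P_0$, and put $W_j=\int(dP_j/dP_0)^2\,dP_0$. Suppose there are disjoint events $E_0,\dots,E_J$ with $P_j(E_j)\ge1-\delta\ge1/2$ for all $j$. Then $\sum_{j=1}^JW_j^{-1}\le4\delta$.*

**Proof:** By Cauchy–Schwarz, $1/4\le P_j(E_j)^2\le W_jP_0(E_j)$. Also $\sum_{j\ge1}P_0(E_j)\le1-P_0(E_0)\le\delta$. ∎

**Proof: (of Theorem 7)** For the lower bound, suppose an estimator has error at most $t$ with probability at least $1-\delta$, for all targets in $F$ and all $M$-admissible noise. Put $\sigma=M/2$, and take any $U$ and $g$ allowed in the definition of $Z_0(F,\sigma,2t)$.

For $u\in U$, let $P_u$ be the law under which the $y_i$ are independent, take values in $\{g_i-\sigma,g_i+\sigma\}$, and have means $u_i$. This law exists because $|u_i-g_i|\le\sigma$, and under it $y-u$ is $M$-admissible. The law $P_g$ is uniform, and
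$$\int\Bigl(\frac{dP_u}{dP_g}\Bigr)^2dP_g=\prod_i\Bigl(1+\frac{(u_i-g_i)^2}{\sigma^2}\Bigr)\le\exp\left(\frac{n\|u-g\|_n^2}{\sigma^2}\right).$$
The events $\{\|\hat f-u\|_n\le t\}$ are disjoint. Lemma 8 therefore gives $Z_0(F,\sigma,2t)\le1+4\delta$, so $\rho(F,M/2,\delta)\le2t$.

For the upper bound, take $\alpha>\rho(F,KM,\delta)$ and put
$$\tau^2=\frac{K^2M^2}{n}\log\frac1{4\delta}.$$
Applying $Z_0(F,KM,\alpha)\le1+4\delta$ to two-point sets shows that any two $(KM,0)$-neighbours $u,g$ satisfy
$$\|u-g\|_n\le\alpha\quad\text{or}\quad\|u-g\|_n\ge\tau.\tag{7}$$
Use Theorem 5 with $A=0$ and $g=m$. We have $Z_0\le2$ and $\log(2/\delta)\le4\log(1/(4\delta))$. So with probability at least $1-\delta$,
$$\|\hat f-m\|_n^2\le600\alpha^2+8\tau^2/K.$$
Let $f'$ be the lexicographically least point nearest to $\hat f$ in the compact set $F\cap(y+[-M,M]^n)$. This set contains $m$; for data that make it empty, return a fixed model. On the same event,
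$$\|f'-m\|_n^2\le4\|\hat f-m\|_n^2\le2400\alpha^2+\tau^2/128.$$
The models $f'$ and $m$ are $(KM,0)$-neighbours. By (7), either $\|f'-m\|_n\le\alpha$, or the last term is at most $\|f'-m\|_n^2/128$. In both cases $\|f'-m\|_n\le50\alpha$. Now let $\alpha$ decrease to $\rho(F,KM,\delta)$.

Finally, suppose $F$ is star-shaped and $\kappa\ge1$. Contracting by $1/\kappa$ towards a centre of $F$ shows that $Z_0(F,\kappa\sigma,\kappa\alpha)\le Z_0(F,\sigma,\alpha)$. Hence $\rho(F,\kappa\sigma,\delta)\le\kappa\rho(F,\sigma,\delta)$. Apply this with $\kappa=2$ and $\kappa=K$. ∎

In particular, subexponential growth of packing numbers is needed only within cubes. Let $N_\square(F,\sigma,\alpha)$ be the largest size of an $\alpha$-separated subset of $F$ contained in a translate of $[-\sigma,\sigma]^n$.

**Corollary 9** *Let $F_n\subseteq\mathbb R^n$ be nonempty and closed. Then $R(F_n,M,1/8)\to0$ for every $M>0$ if and only if $\log N_\square(F_n,\sigma,\alpha)=o(n)$ for all $\sigma,\alpha>0$.*

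**Proof:** Sufficiency follows from Theorem 5 and $Z_0\le N_\square$. For necessity, take $\sigma'\ge2\sigma$. The lower bound of Theorem 7 with $M=2\sigma'$ gives, for large $n$,
$$\tfrac32\ge Z_0(F_n,\sigma',\alpha)\ge N_\square(F_n,\sigma,\alpha)\exp(-4n\sigma^2/\sigma'^2).$$
Take logarithms, divide by $n$, and let first $n$ and then $\sigma'$ tend to infinity. ∎

## 5 Systems Applications

We use tapped delay lines to show that Theorem 5 cannot be obtained by analysing least squares, or from any bound that also holds for Gaussian noise.

Let $M=1$. The input is a pulse $(\sqrt k,1,\dots,1)$ of length $k+1$, followed by zeros. The system has $J$ taps, at delays $0,k+1,2(k+1),\dots$, and we observe $n=J(k+1)$ outputs. With tap gains $b_j$ the output is $\sum_jb_jp_j$, where the delayed pulses $p_j$ have disjoint supports and $|p_j|^2=2k$. Consider
$$
\begin{aligned}
F_1&=\Bigl\{\sum_jb_jp_j-\beta\mathbf 1:\ b_j\in\{0,1\},\ 0\le\beta\le\tfrac12\Bigr\},&&k=(K+1)^2,\quad J\to\infty,\\
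F_2&=\Bigl\{\sum_jb_jp_j:\ b_j\ge0,\ \sum_jb_j\le1\Bigr\},&&J=16^k,\quad k\to\infty.
\end{aligned}
$$
The first class has on-off taps and an unknown offset. The second is convex, and consists of linear systems with an $l_1$ bound on the impulse response.

**Theorem 10** *For large $n$, the worst-case expected squared error over targets in the class satisfies the following bounds.*

| Class | Estimator of Theorem 5, any 1-admissible noise | Least squares, i.i.d. uniform $\pm1$ noise | Any estimator, i.i.d. standard Gaussian noise |
|---|---|---|---|
| $F_1$ | $\le C/n$ | $\ge c$ | $\ge c$ |
| $F_2$ | $\le C\sqrt{\log n}/n$ | $\ge c(\log n)/n$ | $\ge c(\log n)/n$ |

**Proof:** Integrating the bound of Theorem 5, with $A=0$ and $g=m$, gives
$$E\|\hat f-m\|_n^2\le600\alpha^2+\frac{2K}{n}\bigl(1+\log Z_0(F,K,\alpha)\bigr).\tag{8}$$

**1.** Two members of $F_1$ with different gains differ by more than $K$ in some coordinate. So the $(K,0)$-neighbours of a model lie on a line. With $\alpha=n^{-1/2}$ we get $Z_0\le\sum_{j\in\mathbb Z}e^{-j^2/K^2}$, and (8) is $O(1/n)$.

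For least squares, take $m=0$. Suppose the noise equals $+1$ throughout the support of $p_j$. Changing $b_j$ from 0 to 1 then changes the residual sum of squares by
$$2k-2(1+\beta)(k+\sqrt k)<0.$$
So every least squares fit has $b_j=1$, and errs by at least $1/2$ throughout that support. Its expected squared error is therefore at least $2^{-k-3}$, a constant.

For Gaussian noise, take $\beta=0$ and independent, uniformly distributed gains. The posterior distribution of $b_j$ depends only on the observations on the support of $p_j$. Its expected variance is a positive number $\gamma$ depending only on $k$. The Bayes risk is $2k\gamma/(k+1)$, for every $J$.

**2.** For $F_2$, $k$ is of order $\log n$. The gains of two $(K,0)$-neighbours differ by a vector $\Delta$ with $\max_j|\Delta_j|\le K/\sqrt k$ and $\sum_j|\Delta_j|\le2$. Their squared Euclidean distance is thus
$$2k\sum_j\Delta_j^2\le4K\sqrt k.$$
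So $Z_0=1$ when $n\alpha^2=4K\sqrt k$, and (8) gives the first bound.

For least squares, take $m=p_1$ and put $t_j=\langle e,p_j\rangle/(2k)$. The fitted gains are the projection of $(1+t_1,t_2,\dots,t_J)$ onto the set of allowed gains. Hence
$$\hat b_j=(\mathbf 1_{\{j=1\}}+t_j-\eta)^+\qquad\text{for some }\eta\ge0.$$
Since $J2^{-k-1}\to\infty$, with probability tending to one there are four indices $j\ne1$ for which the noise is $+1$ throughout the support of $p_j$. These have $t_j\ge1/2$, so $\sum_j\hat b_j\le1$ forces $\eta\ge1/4$. Also $t_1$ has mean zero and variance $1/(2k)$, so $t_1\le1/8$ with probability tending to one. On these events $\hat b_1\le7/8$, and the squared error is at least $k/(32n)$.

For Gaussian noise, apply Lemma 8 with $\delta=1/2$ to the targets $0,p_1,\dots,p_J$. Their pairwise Euclidean distances are at least $\sqrt{2k}$, and $W_j=e^{2k}$. Since $16^ke^{-2k}>2$, every estimator has a target at which its Euclidean error is at least $\sqrt{2k}/2$ with probability greater than $1/2$. Its expected squared error there is at least $k/(4n)$. ∎
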